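\documentclass[11pt]{amsart}
\usepackage[hmarginratio={1:1},vmarginratio={1:1},textwidth=400pt,heightrounded]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bff}{\mathbf{f}}

\title[Universal sampling sets of linear size]{Universal Spatiotemporal Sampling Sets of Linear Size on Prime Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $p$ be a prime. A set $\Omega\subset\Z_p^n$ of sensor locations is $L$-universal if the vectors $\bA^t\mathbf e_i$, $i\in\Omega$, $t\ge0$, span $\ell^2(\Z_p^n)$ for every circular convolution operator $\bA$ whose eigenvalues have multiplicity at most $L$. For $L\le p^n$ such a set has at least $L$ elements. We prove that $C_nL$ elements suffice for all $p$ and $L$, where $C_n$ depends only on the dimension. This removes the logarithmic factors of the earlier bounds. For fixed $n$ and large $L\le(1-\varepsilon)p$, we also show that random sensors become universal at the sharp threshold $p\ln\frac{p}{p-L}$. In particular, $(1+o(1))L$ sensors suffice when $L\to\infty$ and $L=o(p)$. The constructions are probabilistic and concern exact recovery. They rest on the fact that, after reduction modulo $p$, all eigenspaces of dimension at most $L$ lie in $p^{o(L)}$ spaces of slightly larger dimension.
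\end{abstract}

\maketitle

\section{Introduction}

Let $I$ be a finite abelian group, and let $\{\mathbf e_i:i\in I\}$ be the canonical basis of $\ell^2(I)$. A circular convolution operator is an operator of the form $\bA\bff=\mathbf a*\bff$. It is diagonalized by the characters of $I$. We write $N_{\bA}$ for the number of its distinct eigenvalues and $M_{\bA}$ for their largest multiplicity. A finite sequence in $\ell^2(I)$ is a frame exactly when it spans $\ell^2(I)$.

\begin{definition}
Let $L$ be a positive integer. A set $\Omega\subset I$ is $L$-universal if
\begin{equation}\label{Y}
Y=\{\mathbf e_i,\bA\mathbf e_i,\dots,\bA^{N_{\bA}-1}\mathbf e_i:i\in\Omega\}
\end{equation}
is a frame for $\ell^2(I)$ for every circular convolution operator $\bA$ with $M_{\bA}\le L$. The least size of an $L$-universal set is denoted by $u(I,L)$.
\end{definition}

This notion comes from dynamical sampling \cite{ADK,ACMT}. An unknown state evolves under a convolution operator and is read repeatedly by sensors placed on $\Omega$. If $\Omega$ is $L$-universal, then one placement of the sensors recovers the initial state for every such evolution with multiplicities at most $L$.

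For $L\le|I|$ one has $u(I,L)\ge L$. Tang \cite{Tang} showed that equality holds for cyclic groups, and that for a group of prime order any $L$ locations will do. The same paper shows that equality fails on $\Z_d\times\Z_d$ for $1<L\le d$, and it treats that group only for kernels with special symmetries. This leaves the following question.

\begin{problem}\label{prob}
Let $n\ge2$. Is $u(\Z_d^n,L)$ bounded by a multiple of $L$ that depends only on $n$? When is it asymptotic to $L$?
\end{problem}

\subsection{Contribution}
We answer the first question in every dimension when the side length is a prime $p$. Theorem \ref{main} gives an absolute constant $C$ such that
\begin{equation}\label{mainbound}
L\le u(\Z_p^n,L)\le(2n)^{Ck}L\qquad\text{whenever } L\le p^k,\ 1\le k\le n.
\end{equation}
Thus, in a fixed dimension, $u(\Z_p^n,L)$ has order $L$ for all primes $p$ and all $L\le p^n$. For fixed $k$ the constant is polynomial in $n$. It must grow with $n$, because $u(\Z_p^n,p)\ge n(p-1)+1$.

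We answer the second question in part. Fix $n$ and $\varepsilon>0$, and let $L$ be large with $L\le(1-\varepsilon)p$. Theorem \ref{threshold} shows that independent random sensors become $L$-universal when their number passes $p\ln\frac p{p-L}$. This threshold is the same in all dimensions. It follows that
\[
u(\Z_p^n,L)=(1+o(1))L\qquad\text{as } L\to\infty,\ L/p\to0 .
\]

For a general side length $d$ with a prime factor $p$, we obtain a bound that loses the factor $(1+\ln(d/p))^n$. We do not settle Problem \ref{prob} for side lengths such as $2^j$. Our sets are random rather than explicit, and we give no estimates for the frame bounds.

The main new tool is Lemma \ref{containers}. There are $\binom{p^n}{L}$ possible eigenspaces of dimension $L$, which is too many for a union bound. We reduce them modulo $p$. For fixed $n$ and $\varepsilon$, all the reductions fit into a family of only $p^{o(L)}$ spaces of dimension at most $(1+\varepsilon)L$.

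\subsection{Related Work}
A set is $L$-universal exactly when any $L$ characters are linearly independent on it (Proposition \ref{char}). For $\Z_p$, Chebotar\"ev's theorem says that every set of size $L$ has this property; see \cite{SL,Tao}. The sets of size $L$ with this property in cyclic groups of prime power order were characterized in \cite{ACM,OSW}.

In several variables, the closest earlier results come from Prony's method. Sauer \cite{Sauer} proved that the hyperbolic cross $\{x:\prod_i(x_i+1)\le L\}$ interpolates at any $L$ points. Diederichs, Kolountzakis and Papageorgiou \cite{DKP} gave an elementary proof. This yields
\[
u(\Z_d^n,L)\le L(1+\ln L)^{n-1}
\]
for every $d$. The paper \cite{DKP} leaves open whether a fixed set of linear size exists for arbitrary frequencies on the torus. Morotti \cite{Morotti} constructed explicit sampling sets in finite vector spaces, with size quadratic in the sparsity.

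The restricted isometry property of random rows of the Fourier matrix gives $u(I,L)=O(L\log^2L\log|I|)$ \cite{HR}; see \cite{BIK} for a recent improvement. That approach cannot give \eqref{mainbound}, since a restricted isometry needs on the order of $L\log(|I|/L)$ rows at least \cite{FR}. As far as we know, no bound linear in $L$ and uniform in $p$ has been published for $n\ge2$.

We borrow several ideas. Reduction modulo the prime $1-e^{2\pi i/p}$ underlies the known proofs of Chebotar\"ev's theorem, and our use of it is closest to \cite{Frenkel,GGI}. Passing to the smallest slice of a spectrum is the device behind Meshulam's uncertainty inequality \cite{Meshulam} and the proof in \cite{DKP}. The plan of covering many objects by a few slightly larger ones is familiar from the container method \cite{BMS,ST}, although we use none of its theorems.

\subsection{Preliminaries and Notation}\label{notation}
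For a set $\Lambda$ of characters of $I$, let $V_\Lambda\subset\ell^2(I)$ be their span. A function has \emph{at most $L$ terms} if it lies in some $V_\Lambda$ with $|\Lambda|\le L$. Its \emph{spectrum} is the least $\Lambda$ for which it lies in $V_\Lambda$.

Throughout, $p$ is a prime and $\omega=e^{2\pi i/p}$. We identify $\xi\in\Z_p^n$ with the character $x\mapsto\omega^{\xi\cdot x}$. For $\Lambda\subset\Z_p^n$, we write $\Lambda^{(i)}\subset\Z_p$ for the set of $i$th coordinates of its elements.

Let $\cP_n$ be the space of polynomials in $\F_p[x_1,\dots,x_n]$ of degree less than $p$ in each variable. It is identified with the space of all functions $\Z_p^n\to\F_p$. Degree means total degree, and $|\beta|=\beta_1+\dots+\beta_n$ for an exponent $\beta\in\Z_{\ge0}^n$.

\begin{definition}
A subspace $U\subset\cP_n$ is closed if it is preserved by the partial derivatives $\partial_1,\dots,\partial_n$. It is invariant if it is preserved by all substitutions $g(x)\mapsto g(tx+b)$ with $t\in\F_p\setminus\{0\}$ and $b\in\Z_p^n$.
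\end{definition}

An invariant space is closed. Indeed, replacing $x_i$ by $x_i+s$ turns $g$ into $\sum_{j<p}s^j\partial_i^jg/j!$. Letting $s$ run over $\F_p$ and inverting a Vandermonde matrix expresses $\partial_ig$ through translates of $g$.

Random points are always independent and uniformly distributed. We use the following standard facts.
\begin{enumerate}
\item A nonzero polynomial of degree $r$ vanishes on at most a fraction $r/p$ of $\Z_p^n$ \cite{Schwartz}.
\item A nonzero function with at most $L$ terms is nonzero on at least a fraction $1/L$ of $I$; see \cite{Meshulam}.
\item Let $O_m$ be the number of distinct values among $m$ random points of $\Z_p$. Then $\mathbb EO_m=p(1-(1-1/p)^m)$. By the bounded differences inequality \cite{McD}, each of the events $O_m\le\mathbb EO_m-s$ and $O_m\ge\mathbb EO_m+s$ has probability at most $e^{-2s^2/m}$.
\end{enumerate}

\subsection{Organization}
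Section \ref{single} sets up the reduction modulo $p$ and uses it to recover the single variable theory. Section \ref{several} treats $I=\Z_p^n$ and contains the main results. Section \ref{general} deals with other finite abelian groups, and Section \ref{conclusion} lists some open questions.

\section{Reduction Modulo $p$ and the Single Variable Case}\label{single}

We begin with the algebraic characterization from \cite{ACMT,Tang}, and include its short proof.

\begin{proposition}\label{char}
A set $\Omega\subset I$ is $L$-universal if and only if no nonzero function with at most $L$ terms vanishes on $\Omega$.
\end{proposition}

\begin{proof}
Let $\bA$ have the distinct eigenvalues $\lambda_j$ and the eigenspaces $V_{\Lambda_j}$. Write $\bff=\sum_j\bff_j$ with $\bff_j\in V_{\Lambda_j}$. Then $\bff$ is orthogonal to \eqref{Y} if and only if
\[
\sum_j\overline{\lambda_j}^{\,t}\,\bff_j(i)=0\qquad(i\in\Omega,\ 0\le t<N_{\bA}).
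\]
These are Vandermonde systems, so they hold if and only if every $\bff_j$ vanishes on $\Omega$. Finally, every nonzero $V_\Lambda$ with $|\Lambda|\le L$ is an eigenspace of some $\bA$ with $M_{\bA}\le L$: use one eigenvalue on $\Lambda$ and distinct new eigenvalues elsewhere.
\end{proof}

We now replace each $V_\Lambda$ by a space of polynomials over $\F_p$.

\begin{lemma}\label{reduction}
For every nonempty $\Lambda\subset\Z_p^n$ there is an invariant space $W_\Lambda\subset\cP_n$ with the following properties.
\begin{enumerate}
\item $\dim W_\Lambda\le|\Lambda|$.
\item Every $g\in W_\Lambda$ has degree less than $|\Lambda^{(i)}|$ in $x_i$.
\item If a nonzero element of $V_\Lambda$ vanishes on a set $\Omega$, then so does a nonzero element of $W_\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K=\mathbb Q(\omega)$, and let $\cO$ be the localization of $\Z[\omega]$ at the prime ideal $(1-\omega)$. This is the only prime above $p$. Hence $\cO$ is a discrete valuation ring with residue field $\F_p$, and every automorphism of $K$ preserves $\cO$ and acts trivially on $\F_p$.

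Let $M$ be the set of those $K$-linear combinations of the characters in $\Lambda$ whose \emph{values} all lie in $\cO$. It is a free $\cO$-module of rank $|\Lambda|$. Reduce the values modulo $1-\omega$, and let $W_\Lambda$ be the resulting space of functions $\Z_p^n\to\F_p$. Then (1) holds.

Translations preserve $M$, so they preserve $W_\Lambda$. Given $t\in\F_p\setminus\{0\}$, let $\sigma$ be the automorphism of $K$ with $\sigma(\omega^t)=\omega$. If $\bff(x)=\sum_{\xi\in\Lambda}c_\xi\omega^{\xi\cdot x}$ lies in $M$, then so does
\[
x\mapsto\sigma(\bff(tx))=\sum_{\xi\in\Lambda}\sigma(c_\xi)\,\omega^{\xi\cdot x}.
\]
If $\bff$ reduces to $g$, this function reduces to $g(tx)$. So $W_\Lambda$ is invariant.

Let $\tau_i$ be the substitution $x_i\mapsto x_i+1$. The operator $\prod_{a\in\Lambda^{(i)}}(\tau_i-\omega^a)$ annihilates $M$. Hence $(\tau_i-1)^{|\Lambda^{(i)}|}$ annihilates $W_\Lambda$. On $\cP_n$, the operator $\tau_i-1$ lowers a positive degree in $x_i$ by exactly one. This gives (2).

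Under the hypothesis of (3), the matrix $(\omega^{\xi\cdot x})_{x\in\Omega,\xi\in\Lambda}$ has a nonzero kernel vector, which we may take over $K$. Divide the corresponding function by one of its values of least valuation. The result lies in $M$, takes the value $1$ somewhere, and vanishes on $\Omega$. Its reduction proves (3).
\end{proof}

\begin{lemma}\label{degree}
Let $U\subset\cP_n$ be closed, and let $U'\subset U$ be a nonzero subspace of codimension $r$. Then $U'$ contains a nonzero polynomial of degree at most $r$.
\end{lemma}

\begin{proof}
We may assume that $U$ contains a polynomial of degree greater than $r$. All exponents are less than $p$, so a nonconstant element of $\cP_n$ has a partial derivative whose degree is smaller by exactly one. Hence $U$ contains polynomials of each of the degrees $0,1,\dots,r$. They span a space of dimension $r+1$, which meets $U'$ nontrivially.
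\end{proof}

Taking $U'$ to be one-dimensional, we see that every element of $W_\Lambda$ has degree less than $|\Lambda|$. For $n=1$, a nonzero polynomial of this degree has fewer than $|\Lambda|$ roots. We recover Chebotar\"ev's theorem in the form used in \cite{Tang}.

\begin{corollary}
Every subset of $\Z_p$ with $L$ elements is $L$-universal.
\end{corollary}

The reduction forgets most of the information in $\Lambda$, also when $n\ge2$. For example, $(\omega^{\xi\cdot x}-\omega^{\xi'\cdot x})/(\omega-1)$ reduces to $(\xi-\xi')\cdot x$. So $W_\Lambda=\operatorname{span}\{1,x_1,x_2\}$ for every set $\Lambda$ of three noncollinear points of $\Z_p^2$. We measure this loss of information in the next section.

\section{Several Variable Case $I=\Z_p^n$}\label{several}

We first record two obstructions. The first extends, for prime side length, the nonexistence of full spark submatrices proved in \cite{Tang} for $n=2$ and $1<L\le p$.

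\begin{proposition}\label{lower}
Let $n\ge2$ and $N=p^n$.
\begin{enumerate}
\item If $2\le L\le N-2$, then $u(\Z_p^n,L)>L$.
\item $u(\Z_p^n,p)\ge n(p-1)+1$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Suppose that $\Omega$ is $L$-universal and $|\Omega|=L$. Let $H=\{x:\xi\cdot x=c\}$ be a hyperplane. Characters in the same coset of $\Z_p\xi$ are proportional on $H$, and characters from distinct cosets are independent on $H$.

If $|\Omega\cap H|<\lfloor L/p\rfloor$, then a nontrivial combination of $\lfloor L/p\rfloor$ characters from distinct cosets vanishes on $\Omega\cap H$. Its product with the indicator of $H$ is nonzero, has at most $L$ terms, and vanishes on $\Omega$. This is impossible. Next, choose $L$ characters within $\lceil L/p\rceil$ cosets. Their $L\times L$ matrix of values on $\Omega$ is invertible, and its rows indexed by $\Omega\cap H$ have rank at most $\lceil L/p\rceil$. Therefore $|\Omega\cap H|$ is $\lfloor L/p\rfloor$ or $\lceil L/p\rceil$.

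A random hyperplane contains a given point with probability $1/p$, and two given points with probability $(N-p)/(p^2(N-1))$. Computing the variance of $|\Omega\cap H|$ in two ways gives
\[
(p-1)\frac{L(N-L)}{N-1}=r(p-r),
\]
where $r\in\{0,\dots,p-1\}$ is the residue of $L$. Both sides are unchanged under $L\mapsto N-L$, so we may assume $2\le L\le N/2$. If $r\le1$, the left side exceeds $p-1\ge r(p-r)$. If $r\ge2$, it is at least $r(p-1)(N-r)/(N-1)>r(p-r)$. Either case is a contradiction.

(2) The indicator of a hyperplane has $p$ terms, so a $p$-universal set meets every hyperplane. Jamison \cite{Jamison} and Brouwer and Schrijver \cite{BS} proved that such a set has at least $n(p-1)+1$ points.
\end{proof}

Our main theorem says that the loss is never more than a factor depending on $n$.

\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property. If $p$ is a prime, $1\le k\le n$ are integers and $1\le L\le p^k$, then
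\[
u(\Z_p^n,L)\le(2n)^{Ck}L.
\]
In particular, $u(\Z_p^n,L)\le C_nL$ for all primes $p$ and all $L$, where $C_n=(2n)^{Cn}$.
\end{theorem}

For $L$ below $p$ we have a more precise result.

\begin{theorem}\label{threshold}
Fix $n\ge1$ and $0<\varepsilon<1$. There is $L_0=L_0(n,\varepsilon)$ with the following property. Let $p$ be a prime, let $L_0\le L\le(1-\varepsilon)p$, and put
\[
m^*=p\ln\frac p{p-L}.
\]
Let $\Omega$ consist of $m$ random points of $\Z_p^n$.
\begin{enumerate}
\item If $m\ge(1+\varepsilon)m^*$, then $\Omega$ is $L$-universal with probability at least $1-\varepsilon$.
\item If $m\le(1-\varepsilon)m^*$, then $\Omega$ is $L$-universal with probability at most $\varepsilon$.
\end{enumerate}
\end{theorem}

Both proofs rest on the next lemma. An invariant space is the solution space of a system of differential equations with constant coefficients. Invariance under dilations makes each equation short. Moreover, we can discard all but a few of the equations without enlarging the solution space by much.

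\begin{lemma}\label{containers}
Let $n,L\ge1$ and $0<\eta\le1$, and put
\begin{equation}\label{E}
E=5n^3L^{1-1/n}\bigl(3+\eta^{-1}\log_2L\bigr)^n .
\end{equation}
There is a family of at most $p^E$ closed subspaces of $\cP_n$, each of dimension at most $(1+\eta)^nL$, such that every invariant space of dimension at most $L$ is contained in one of them.
\end{lemma}

\begin{proof}
Let $W$ be invariant with $\dim W\le L$.

\smallskip
\emph{Step 1: the equations of $W$.} For $Q\in\F_p[y_1,\dots,y_n]$ and $g\in\cP_n$, put $\langle Q,g\rangle=(Q(\partial)g)(0)$. Thus $\langle y^\alpha,x^\beta\rangle$ equals $\beta!\ne0$ if $\alpha=\beta$, and equals $0$ otherwise. In particular, every linear functional on $\cP_n$ has the form $\langle Q,\cdot\rangle$. Since $W$ is preserved by translations, the ideal
\[
\cJ=\{Q:Q(\partial)g=0\text{ for all }g\in W\}
\]
is the orthogonal complement of $W$ for this pairing. So $\cJ$ has codimension $\dim W$. It contains $y_1^p,\dots,y_n^p$.

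Let $\prec$ be the lexicographic order. Let $\Delta$ be the set of exponents that are not leading exponents of elements of $\cJ$. By the theory of standard monomials \cite[Chapter 5]{CLO}, $\Delta$ is closed downward in the coordinatewise order, and $|\Delta|=\dim W\le L$. Also, for every $\alpha\notin\Delta$ the ideal contains a polynomial
\begin{equation}\label{Q}
Q_\alpha=y^\alpha-\sum_{\beta\in\Delta,\ \beta\prec\alpha}c_{\alpha,\beta}\,y^\beta .
\end{equation}
Note that $\Delta\subset\{0,\dots,p-1\}^n$.

\smallskip
\emph{Step 2: each equation is short.} We have $\langle Q(ty),g(x)\rangle=\langle Q(y),g(tx)\rangle$, so $\cJ$ is preserved by $y\mapsto ty$ for all nonzero $t\in\F_p$. The characters $t\mapsto t^e$ are distinct for distinct residues $e$ modulo $p-1$. Hence, if we group the terms of an element of $\cJ$ by their degree modulo $p-1$, each group lies in $\cJ$. We may therefore assume that only exponents with $|\beta|\equiv|\alpha|\pmod{p-1}$ occur in \eqref{Q}. Since $0\le|\beta|\le n(p-1)$, this leaves at most $n+1$ values of $|\beta|$.

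We claim that for every $e$,
\begin{equation}\label{level}
\#\{\beta\in\Delta:|\beta|=e\}\le nL^{1-1/n}.
\end{equation}
Put $a=L^{1/n}$. An exponent of degree $e$ is determined by any $n-1$ of its coordinates. So at most $a^{n-1}$ of them satisfy $\beta_i+1\le a$ for all $i<n$. Now fix $i<n$, and consider those $\beta\in\Delta$ of degree $e$ with $\beta_i+1>a$. Lowering the $i$th coordinate of such a $\beta$ in all possible ways gives more than $a$ elements of $\Delta$, counting $\beta$ itself. Different $\beta$ give disjoint sets. So there are at most $L/a$ such $\beta$. The total is at most $a^{n-1}+(n-1)L/a$, which proves \eqref{level}.

Thus the sum in \eqref{Q} has at most $h=\lfloor n(n+1)L^{1-1/n}\rfloor$ nonzero terms.

\smallskip
\emph{Step 3: few equations suffice.} Define $\gamma_0=0$ and $\gamma_{j+1}=\lfloor(1+\eta)\gamma_j\rfloor+1$. Let $\Gamma$ consist of these integers, up to and including the first one that is at least $L$. We have $\gamma_j\ge(1+\eta)^{j-1}$ for $j\ge1$, and $\log_2(1+\eta)\ge\eta$. Hence
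\[
|\Gamma|\le3+\eta^{-1}\log_2L .
\]
Put
\[
U=\{g\in\cP_n:Q_\alpha(\partial)g=0\text{ for all }\alpha\in\Gamma^n\setminus\Delta\}.
\]
This space is closed and contains $W$.

For an integer $b\ge0$, let $\rho(b)$ be the largest element of $\Gamma$ not exceeding $b$. Apply $\rho$ to exponents coordinatewise. Let $g\in U$ be nonzero, and let $cx^\beta$ be its smallest nonzero term in the order $\prec$. Suppose that $\alpha=\rho(\beta)$ is not in $\Delta$. Then $y^{\beta-\alpha}Q_\alpha$ is $y^\beta$ plus smaller terms, so
\[
0=\langle y^{\beta-\alpha}Q_\alpha,g\rangle=c\,\beta!\ne0 .
\]
This contradiction shows that $\rho(\beta)\in\Delta$. Therefore $\dim U\le|\Delta_n|$, where
\[
\Delta_i=\{\beta:(\rho(\beta_1),\dots,\rho(\beta_i),\beta_{i+1},\dots,\beta_n)\in\Delta\},\qquad\Delta_0=\Delta .
\]
A line parallel to the $i$th axis meets $\Delta_{i-1}$ in an initial segment $\{0,\dots,l-1\}$ with $l\le L$. It meets $\Delta_i$ in $\{b:\rho(b)<l\}$. The latter set is empty if $l=0$. Otherwise it has $\gamma_{j+1}$ elements, where $\gamma_j\le l-1<\gamma_{j+1}$, and
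\[
\gamma_{j+1}\le(1+\eta)(l-1)+1\le(1+\eta)l .
\]
So $|\Delta_i|\le(1+\eta)|\Delta_{i-1}|$, and $\dim U\le(1+\eta)^nL$.

\smallskip
\emph{Step 4: counting.} The set $\Gamma$ does not depend on $W$. To specify $U$, it is enough to say for each $\alpha\in\Gamma^n$ either that $\alpha\in\Delta$, or which terms occur in the sum in \eqref{Q}. One term is given by $n+1$ elements of $\{0,\dots,p-1\}$. By Step 2, the number of options for each $\alpha$ is at most $1+p^{(n+1)h}\le p^{(n+1)h+1}$. Finally, $(n+1)h+1\le5n^3L^{1-1/n}$. Hence at most $p^E$ spaces $U$ arise.
\end{proof}

Next we estimate how many random points are needed for one closed space.

\begin{lemma}\label{random}
Let $U\subset\cP_n$ be closed with $\dim U\le D$, and suppose that its elements have degree at most $b$. Let $q$ be the probability that some nonzero element of $U$ vanishes at all of $m$ random points.
\begin{enumerate}
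\item If $m\ge D$ and $\min(b,D)/p\le z\le1$, then $q\le2^mz^{m-D}$.
\item If $D\le p$, then $q\le\mathbb P(O_m<D)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U_j$ be the subspace of $U$ vanishing at the first $j$ points, and let $r_j$ be its codimension. Say that step $j+1$ \emph{stalls} if $U_{j+1}=U_j\ne0$. If $U_j\ne0$, then by Lemma \ref{degree} it contains a nonzero polynomial of degree at most $\min(r_j,b)$. So, given the first $j$ points, step $j+1$ stalls with probability at most $\min(r_j,b)/p$.

If $U_m\ne0$, then at least $m-D$ steps stall. A union bound over the set of these steps gives (1).

For (2), note that $O_{j+1}=O_j$ with conditional probability exactly $O_j/p$, and otherwise $O_{j+1}=O_j+1$. We can couple the two processes so that, whenever $r_j=O_j<\dim U$, an increase of $O_j$ forces an increase of $r_j$. Then $r_j\ge\min(O_j,\dim U)$ for all $j$. Hence $U_m\ne0$ implies $O_m<D$.
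\end{proof}

Call $\Lambda\subset\Z_p^n$ \emph{thin} if $|\Lambda^{(i)}|\le p/(8n)$ for every $i$. Random points handle all thin spectra at once, for every value of $L$.

\begin{proposition}\label{thin}
There is an absolute integer constant $B\ge2$ with the following property. Let $n,L\ge1$ and $m\ge Bn^4L$. With probability at least $1-2^{-m}$, no nonzero function on $\Z_p^n$ with at most $L$ terms and thin spectrum vanishes at all of $m$ random points.
\end{proposition}

\begin{proof}
By Lemma \ref{reduction}, it suffices to treat the spaces $W_\Lambda$ with $\Lambda$ thin and $|\Lambda|\le L$. Their elements have degree at most $p/8$. There are at most $p^{nL}$ of these spaces.

They can also be covered by $p^E$ spaces. Apply Lemma \ref{containers} with $\eta=1/n$, and intersect each member of the family with the space of polynomials of degree at most $p/8$.

Using the smaller of the two families, we have at most $p^F$ closed spaces to consider, where $F=\min(nL,E)$. Each has dimension at most $3L$ and degrees at most $p/8$. Put $z=\min(1/8,3L/p)$, so that $p\le3L/z$. Put also $\ell=5+\log_2L$. For $m\ge3L+F$, Lemma \ref{random}(1) bounds the probability of failure by
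\begin{equation}\label{failure}
p^F2^mz^{m-3L}\le(3L)^F\,2^m\,8^{-(m-3L-F)}\le2^{-2m+9L+F\ell}.
\end{equation}

Choose an absolute constant $C_0\ge10$ such that $8\log_2s\le s^{1/3}$ for all $s\ge C_0$. We claim that $F\ell\le C_0n^4L$. If $\ell\le C_0n^3$, this follows from $F\le nL$. If $\ell>C_0n^3$, then $5n^3\le\ell$, $\log_2L\ge\ell/2$ and $8n^2\log_2\ell\le\ell$. By \eqref{E},
\[
E\ell\le5n^3\ell\,(n\ell)^nL^{1-1/n}\le\ell^{4n}\,2^{-\ell/(2n)}L\le L .
\]
This proves the claim. So for $B\ge C_0+9$, the right side of \eqref{failure} is at most $2^{-m}$.
\end{proof}

Random points alone cannot prove Theorem \ref{main}. For $L=p$, about $p\ln p$ of them are needed just to meet all the hyperplanes $x_1=c$. We therefore add random translates of the coordinate subspaces.

\begin{proof}[Proof of Theorem \ref{main}]
Suppose first that $p\ge(8n)^2$. For $S\subset\{1,\dots,n\}$, write $x=(x_S,x')$, where $x'$ collects the coordinates outside $S$. Put
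\[
L_S=\bigl\lfloor(8n/p)^{|S|}L\bigr\rfloor .
\]
For each $S$ with $L_S\ge1$, Proposition \ref{thin} gives a set $R_S\subset\Z_p^{n-|S|}$ with $|R_S|\le Bn^4L_S$ on which no nonzero function with at most $L_S$ terms and thin spectrum vanishes. If $|S|=n$, we let $R_S$ be the one point of the trivial group, on which no nonzero function vanishes. Define
\[
\Omega=\bigcup_{S:\,L_S\ge1}\{(x_S,x'):x_S\in\Z_p^S,\ x'\in R_S\}.
\]

We show that $\Omega$ is $L$-universal. Let $\bff\ne0$ have at most $L$ terms, and let $\Lambda$ be its spectrum. If $|\Lambda^{(i)}|>p/(8n)$ for some $i$, write
\[
\bff(x)=\sum_{a\in\Lambda^{(i)}}\omega^{ax_i}\,\bff_a ,
\]
where each $\bff_a$ is a nonzero function of the other variables. The numbers of terms of the $\bff_a$ add up to $|\Lambda|$. So one of them has at most $(8n/p)|\Lambda|$ terms. Replace $\bff$ by this function and repeat, always with the threshold $p/(8n)$.

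Let $S$ be the set of variables that have been removed when the process stops. We are left with a nonzero function
\[
\mathbf g(x')=p^{-|S|}\sum_{x_S\in\Z_p^S}\bff(x_S,x')\,\omega^{-a_S\cdot x_S}
\]
for some $a_S\in\Z_p^S$. It has at most $L_S$ terms, so $L_S\ge1$. If $|S|<n$, its spectrum is thin. Hence $\mathbf g(x')\ne0$ for some $x'\in R_S$, and $\bff$ does not vanish on $\Omega$. By Proposition \ref{char}, $\Omega$ is $L$-universal.

Since $8n/p\le p^{-1/2}$ and $L\le p^k$, the condition $L_S\ge1$ forces $|S|\le2k$. Therefore
\[
|\Omega|\le Bn^4\sum_{|S|\le2k}p^{|S|}L_S\le Bn^4L\sum_{s=0}^{2k}n^s(8n)^s\le2Bn^4(8n^2)^{2k}L .
\]

Now suppose that $p<(8n)^2$. Then $L\le(8n)^{2k}$, and a crude argument suffices. Take $L$ batches of $b=3npL^2$ random points. Fix $\Lambda$ with $|\Lambda|\le L$. While some nonzero element of $V_\Lambda$ vanishes at all points chosen so far, the next batch lowers the dimension of the space of such elements. By fact (2) of Subsection \ref{notation}, this fails with probability at most $e^{-b/L}$. The total probability of failure, over all $\Lambda$ and all batches, is at most $p^{nL}Le^{-3npL}<1$. Hence
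\[
u(\Z_p^n,L)\le3npL^3\le3n(8n)^{4k+2}L .
\]

In both cases the bound is at most $(2n)^{Ck}L$ for an absolute constant $C$. The last assertion follows by taking $k=n$; for $L>p^n$ we use the whole group.
\end{proof}

\begin{proof}[Proof of Theorem \ref{threshold}]
Put $\theta=L/p\le1-\varepsilon$. Since $\theta\le\ln\frac1{1-\theta}\le\frac\theta{1-\theta}$, we have $L\le m^*\le L/\varepsilon$.

(1) We may assume that $m=\lceil(1+\varepsilon)m^*\rceil\le3L/\varepsilon$. Put $D=(1+\varepsilon^2/2)L\le p$. Apply Lemma \ref{containers} with $(1+\eta)^n=1+\varepsilon^2/2$. Then $E=O(L^{1-1/n}\log^nL)$, with a constant depending only on $n$ and $\varepsilon$. By Proposition \ref{char} and Lemma \ref{reduction}, it suffices to show that $p^Eq\le\varepsilon$, where $q$ is the probability in Lemma \ref{random} for any closed space of dimension at most $D$.

Suppose that $p\le L^3$. Using $(1-\theta)^\varepsilon\le1-\varepsilon\theta$, we get
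\[
\mathbb EO_m\ge p\bigl(1-(1-\theta)^{1+\varepsilon}\bigr)\ge L+\varepsilon L(1-\theta)\ge(1+\varepsilon^2)L .
\]
Lemma \ref{random}(2) and fact (3) give $q\le e^{-\varepsilon^5L/6}$. Hence
\[
p^Eq\le\exp(3E\ln L-\varepsilon^5L/6),
\]
which tends to $0$ as $L\to\infty$.

Suppose that $p>L^3$ and $L\ge4$. Then $D/p\le p^{-1/2}$ and $m-D\ge\varepsilon L/2$. Lemma \ref{random}(1) gives
\[
p^Eq\le2^{3L/\varepsilon}p^{E-\varepsilon L/4}.
\]
This also tends to $0$ as $L\to\infty$, uniformly in $p>L^3$.

(2) If the first coordinates of the $m$ points take fewer than $L$ values, then a nontrivial combination of $1,\omega^{x_1},\dots,\omega^{(L-1)x_1}$ vanishes on $\Omega$. So $\Omega$ is $L$-universal with probability at most $\mathbb P(O_m\ge L)$. We may assume that $m\ge1$ and $p\ge2/\varepsilon$. Then
\[
(1-1/p)^m\ge e^{-m/(p-1)}\ge(1-\theta)^{1-\varepsilon/2}\ge(1-\theta)(1+\varepsilon\theta/2),
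\]
and hence $\mathbb EO_m\le(1-\varepsilon^2/2)L$. Since $m\le L/\varepsilon$, fact (3) gives $\mathbb P(O_m\ge L)\le e^{-\varepsilon^5L/2}$. This is at most $\varepsilon$ for large $L$.
\end{proof}

We have $m^*/L\to1$ as $L/p\to0$. Also, the difference of two functions with at most $s$ terms has at most $2s$ terms. The two theorems therefore have the following consequences.

\begin{corollary}
Fix $n$, and let $p$ range over the primes.
\begin{enumerate}
\item If $L\to\infty$ and $L/p\to0$, then $u(\Z_p^n,L)=(1+o(1))L$.
\item For every $s$ there is a set of at most $2C_ns$ points of $\Z_p^n$ on which any two distinct functions with at most $s$ terms differ. If $s\to\infty$ and $s/p\to0$, then $(2+o(1))s$ points suffice.
\end{enumerate}
\end{corollary}

\section{General Case}\label{general}

A linear bound passes from a subgroup to a larger group at a logarithmic cost. The proof is the inductive step behind the hyperbolic cross \cite{DKP}.

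\begin{proposition}\label{extension}
Let $H$ be a subgroup of $I$ such that $I/H$ is cyclic of order $q$. If $u(H,L)\le cL$ for all $L$, then $u(I,L)\le c(1+\ln q)L$ for all $L$.
\end{proposition}

\begin{proof}
Let $y+H$ generate $I/H$. Choose $j$-universal sets $\Omega_j\subset H$ with $|\Omega_j|\le cj$, and let $\Omega_0$ be empty. Put
\[
\Omega=\bigcup_{t=0}^{q-1}\bigl(ty+\Omega_{\lfloor L/(t+1)\rfloor}\bigr),
\]
so that $|\Omega|\le c(1+\ln q)L$. Suppose that a nonzero $\bff=\sum_\chi c_\chi\chi$ with at most $L$ terms vanishes on $\Omega$. Group the characters in its spectrum by their restrictions $\psi$ to $H$:
\[
\bff(ty+x)=\sum_\psi\Bigl(\sum_{\chi|_H=\psi}c_\chi\,\chi(y)^t\Bigr)\psi(x),\qquad x\in H .
\]
Let $a$ be the number of classes, and let $b\le q$ be the size of a smallest class. Then $ab\le L$. For $t<b$ we have $a\le\lfloor L/(t+1)\rfloor$, so all the inner sums vanish. Within one class the numbers $\chi(y)$ are distinct. The smallest class thus gives a nonsingular Vandermonde system with a nonzero solution, which is a contradiction.
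\end{proof}

If $p$ divides $d$, then $\Z_d^n$ has a subgroup isomorphic to $\Z_p^n$ with quotient $\Z_{d/p}^n$. We apply Theorem \ref{main}, and then apply Proposition \ref{extension} $n$ times.

\begin{corollary}
If the prime $p$ divides $d$, then for all $L$,
\[
u(\Z_d^n,L)\le C_n\bigl(1+\ln(d/p)\bigr)^nL .
\]
In particular, universal sets of linear size exist when $d$ is a bounded multiple of a prime.
\end{corollary}

\section{Concluding Remarks}\label{conclusion}

On a grid of prime side length and fixed dimension, the least number of sensors that serves all convolution operators with multiplicities at most $L$ has order $L$, as it does in one variable. It is asymptotic to $L$ when $L$ is large and $L=o(p)$.

Several questions remain. The most important is Problem \ref{prob} for general $d$, and in particular for $d=2^j$. An $L$-universal set must meet every coset of every subgroup of index at most $L$. We do not know whether even this condition can always be met with $O(L)$ points in $\Z_{2^j}^2$.

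For prime grids, we do not know whether $C_n$ can be taken polynomial in $n$, or whether $u(\Z_p^n,L)$ is asymptotic to $L$ whenever $L$ is large and far from the powers of $p$. It would also be useful to replace the random sets $R_S$ by explicit ones.

\end{document}
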